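\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Clean}{{\sf Clean}}
\newcommand{\Cover}{{\sf Cover}}
\newcommand{\Detect}{{\sf Detect}}

\begin{document}

\title{Learning a Hidden Hypergraph in $k$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how the number of edge-detecting queries needed to learn a hidden
hypergraph depends on the number of rounds. For $s$ edges, $n\ge rs$ vertices and any
fixed rank $r\ge 2$, the randomized query complexity is, up to a factor $O(\log n)$,
$s^r$ in one round, $s^{r^2/(r+1)}$ in two rounds, $s^{(r+1)/2}$ (odd $r$) or
$s^{(r+1)/2-1/r}$ (even $r$) in three rounds, and $s^{r/2}$ in four or more.
For growing rank $r=o(s)$ we show that two rounds are almost no better than one,
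and we give a deterministic three-round algorithm that almost matches the lower bound
for fully adaptive algorithms.
\end{abstract}

\section{Introduction}
Let $\cG_{s,r}$ be the class of hypergraphs on $[n]=\{1,\ldots,n\}$ that have at most $s$
edges, each nonempty and of size at most $r$, with no edge inside another.
A learner has to identify an unknown $G\in\cG_{s,r}$. It may ask {\it edge-detecting queries}:
it names a set $R\subseteq[n]$ and is told whether some edge of $G$ lies in $R$.
In the language of learning theory, this is exact learning of $s$-term monotone $r$-DNF
from membership queries. We assume throughout that $2\le r\le s$ and $n\ge rs$.

The problem models pooled experiments in chemistry and molecular biology, where the edges
are the minimal sets of substances that react~\cite{T99,DH06}. Such experiments are slow, but
many can be run side by side. One therefore wants few queries and also few {\it rounds}, where
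the queries of a round may depend only on the answers of earlier rounds.

The two extreme cases are well studied. In one round, a deterministic learner needs
$\Omega(N(s,r)\log n)$ queries for large $n$~\cite{DH06,SWZ00}, where
$$N(s,r)=\frac{s+r}{\log\binom{s+r}{r}}\binom{s+r}{r}.$$
For $r=\omega(1)$, Abasi, Bshouty and Mazzawi~\cite{ABM15} gave a one-round algorithm with
$N(s,r)^{1+o(1)}\log n$ queries and running time $poly(n,N(s,r))$.
For fixed $r$, standard random sampling needs $O(s^r\log n)$ queries.

Full adaptivity saves about a square root. Angluin and Chen~\cite{AC06,AC08} proved the
lower bound $\Omega((2s/r)^{r/2})$. For fixed $r$, once the edges of size one are removed,
their randomized algorithm~\cite{AC06} asks $s^{r/2}poly(\log n)$ queries in $O(\log^2 s)$ rounds.
The algorithms of~\cite{ABM14} find the edges one at a time. Apart from an additive
$O(rs\log n)$, they ask $(cs)^{r/2+O(1)}$ queries with randomization and $(crs)^{r/2+1.5}$
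without it, for a constant $c$. That paper asks whether the remaining gap of $r^{r/2}$ can be closed.

Between the extremes, the known results concern special cases. For graphs, Abasi and
Bshouty~\cite{AB19} gave Monte Carlo algorithms with $O(s^{4/3}\log n)$ queries in two rounds and
$O(s\log n)$ queries in three, and a lower bound of $s^{4/3-o(1)}$ for two-round Las Vegas algorithms.
D'yachkov et al.~\cite{DVPS16} learn almost all hypergraphs in two rounds when $s$ and $r$
are constant. Balkanski, Hanguir and Wang~\cite{BHW22} bound the number of rounds needed for hypermatchings.

We settle the trade-off for every fixed rank and every number of rounds. Define
\begin{equation}\label{alpha}
\alpha(r,k)=\begin{cases}
r & k=1,\\
r^2/(r+1) & k=2,\\
(r+1)/2 & k=3,\ r\mbox{ odd},\\
(r+1)/2-1/r\quad & k=3,\ r\mbox{ even},\\
r/2 & k\ge 4.
\end{cases}
\end{equation}
We give randomized $k$-round algorithms with $O(s^{\alpha(r,k)}\log n)$ queries, and we prove that
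every randomized $k$-round algorithm needs $\Omega(s^{\alpha(r,k)})$ queries.
So the second round lowers the exponent by less than one, the third round brings it within
$1/2$ of its final value, and further rounds after the fourth do not change it.
For every $r\ge 3$, exactly four rounds are needed to reach the adaptive exponent.
For example, the exponents are $3,\frac94,2,\frac32$ for $r=3$ and $4,\frac{16}5,\frac94,2$ for $r=4$.
The cases $k=2,3,4$ are the new ones, apart from the upper bounds for graphs and the adaptive
lower bound quoted above.

The drop at the third round also occurs when the rank grows, and there it needs no randomness.
We give a deterministic three-round algorithm with $2^{O(r)}s^{O(1)}(s/r)^{r/2}\log n$ queries.
This removes the factor $r^{r/2}$ left open in~\cite{ABM14}, at the price of a factor
$2^{O(r)}s^{O(1)}\log n$. In contrast, two rounds need $(s/(3r))^r/(2s)$ queries.

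The table below collects the bounds. In its lower half $r=\omega(1)$, $r=o(s)$, $N=N(s,r)$, and the
algorithms are deterministic. All the lower bounds hold for randomized algorithms.

\begin{center}
\begin{tabular}{c|c||c|c|c|}
Rank & Rounds & Lower Bound & Upper Bound & References\\
\hline\hline
fixed & 1 & $s^r$ & $s^r\log n$ & standard\\ \hline
fixed & 2 & $s^{r^2/(r+1)}$ & $s^{r^2/(r+1)}\log n$ & Thms.~\ref{T2}, \ref{LB2}\\ \hline
fixed, odd & 3 & $s^{(r+1)/2}$ & $s^{(r+1)/2}\log n$ & Thms.~\ref{T3}, \ref{LB3}\\ \hline
fixed, even & 3 & $s^{(r+1)/2-1/r}$ & $s^{(r+1)/2-1/r}\log n$ & Thms.~\ref{T3}, \ref{LB3}\\ \hline
fixed & $\ge 4$ & $s^{r/2}$ & $s^{r/2}\log n$ & \cite{AC06,AC08}, Thm.~\ref{T4}\\
\hline\hline
growing & 1 or 2 & $N^{1-o(1)}$ & $N^{1+o(1)}\log n$ & Thm.~\ref{LB2}, \cite{ABM15}\\ \hline
growing & $\ge 3$ & $N^{1/2-o(1)}$ & $N^{1/2+o(1)}\log n$ & \cite{AC06,AC08}, Thm.~\ref{TD}\\ \hline
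\end{tabular}
\end{center}

These bounds determine the exponents whenever $\log n=s^{o(1)}$. Some such restriction is
necessary, since for very large $n$ two rounds and $O(s\log n)$ queries suffice (Corollary~\ref{large}).
Our two- and three-round lower bounds use edges of size one, so for $r=2$ they say nothing about
graphs without loops. We do not determine the deterministic exponents for fixed $r$.

The reason for the drop is the following. As in~\cite{AC06}, we try to place every small
edge-free set $S$ inside a query whose answer is no. A random superset of $S$ of density
$s^{-1/2}$ does this unless many edges have exactly one vertex outside $S$. We show that known
edges of this kind cost only a factor $2^r$. Many unknown edges of this kind contain a large sunflower
whose kernel lies in $S$, and there are few such kernels. If the first round learns the edges of size
up to $r/2$, the remaining kernels have size at least $r/2$. The second round locates them.
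Above each kernel there remains a problem of half the rank, which the third round solves.
Treating vertices according to their degrees goes back to~\cite{AC08,ABM14,AB19}.

Section~2 fixes the notation and quotes the results that we use. Section~3 develops three
procedures, from which Sections~4, 5 and~6 build the algorithms for two, three and four rounds.
Section~7 proves the lower bounds. Section~8 gives the deterministic algorithm.

\section{Definitions}

\subsection{Hypergraphs}
We identify a hypergraph with its set of edges, and write $S+v$ and $S-v$ for $S\cup\{v\}$ and
$S\setminus\{v\}$. The target is always $G\in\cG_{s,r}$, and $G_{\le j}$ is the set of its edges of size at
most $j$. A set is {\it independent} if it contains no edge of $G$. The answer $Q_G(R)$ to the
query $R$ is $0$ if $R$ is independent and $1$ otherwise.

An edge $e$ is {\it far from} $S$ if $|e\setminus S|\ge 2$. For $F\subseteq G$ let
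\begin{eqnarray*}
\Gamma_F(S)&=&\{v\ |\ e\setminus S=\{v\}\mbox{ for some }e\in F\},\\
\deg_F(S)&=&|\{v\notin S\ |\ S+v\in F\}|.
\end{eqnarray*}
A set of positive degree is a proper subset of an edge. It is therefore independent and has size at
most $r-1$. Directly from the definitions, $|\Gamma_F(S)|\le s$, $\deg_F(S)\le s$, and
\begin{equation}\label{deg}
|\Gamma_F(S)|\le\sum_{T\subseteq S}\deg_F(T),\qquad\quad \sum_{T\subseteq[n]}\deg_F(T)\le rs.
\end{equation}

\subsection{Learning in Rounds}
A {\it $k$-round algorithm} knows $n,s,r$ and asks its queries in $k$ batches. Each batch may depend on
the answers to the earlier ones. A randomized algorithm {\it learns $\cG_{s,r}$ with $q$ queries} if,
for every target, it asks at most $q$ queries in total and outputs the target with probability at least $3/4$.

A set is {\it covered} if it is contained in a query that was answered $0$. Covered sets are independent.
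Hence, once all independent sets of size at most $j$ are covered, $G_{\le j}$ is the family of minimal
uncovered sets of size at most $j$. Our randomized algorithms cover all independent sets of size at
most $r$ and then output this family for $j=r$.

\subsection{Universal Sets and Perfect Hash Families}
The two results below are needed only in Section~8. A family of subsets of $[n]$ is
{\it $(n,d)$-universal} if for all disjoint $A,B\subseteq[n]$ with $|A|+|B|\le d$, some member contains $A$ and
is disjoint from $B$.
\begin{lemma}[\cite{NSS95}]\label{univ}
An $(n,d)$-universal family of size $2^{O(d)}\log n$ can be constructed in time $2^{O(d)}poly(n)$.
\end{lemma}
A family of functions $h:[n]\to[m]$ is an {\it $(n,m,d)$-perfect hash family} if every set of at most
$d$ elements is mapped injectively by some member.
\begin{lemma}[\cite{B15}]\label{phf}
An $(n,2d^2,d)$-perfect hash family of size $O(d^2\log n)$ can be constructed in time $O(d^4n\log n)$.
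\end{lemma}

\section{Three Procedures}
In Sections~3--6 the rank is fixed and constants may depend on it. (Lemma~\ref{clean} has no hidden
dependence on $r$, and we use it again in Section~8.) We put $\ell=C\ln n$ for a large constant $C$.
{\it With high probability} means with probability at least $1-n^{-c}$, where $c$ can be made any constant by
increasing~$C$. Each algorithm makes $poly(n)$ calls to the procedures, so in its analysis we assume that
all calls succeed. An algorithm that is about to exceed its query bound halts.
All running times are $n^{O(r)}$.

\subsection{Avoiding Known Edges}
Let $K\subseteq G$ be a set of edges that we already know. To use a set $R$ as a test for $S\subseteq R$, we would
like to delete $\Gamma_K(S)$ from it. The next lemma does this for all relevant $S$ at once.

\begin{lemma}\label{clean}
Given $K$ and $R$, one can compute in time $2^rpoly(n,s)$ a family $\Clean(K,R)$ of at most $2^r$ sets with
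the following property. If $S\subseteq R$, $|S|\le r$, $S$ contains no edge of $K$, and $R$ contains no edge of $K$
that is far from $S$, then $R\setminus\Gamma_K(S)\in\Clean(K,R)$.
\end{lemma}
\begin{proof}
We recurse on pairs $(I,Y)$, starting from $(\emptyset,R)$. If $Y$ contains no edge of $K$, output $Y$.
Otherwise choose $e\in K$ with $e\subseteq Y$. For each $v\in e\setminus I$ recurse on $(I\cup(e-v),\,Y-v)$,
provided that the first component has size at most $r$.

If $|e\setminus I|=j\ge1$, there are at most $j\le 2^{j-1}$ recursive calls, and each increases $|I|$ by $j-1$.
By induction on $|Y|$, the recursion tree below $(I,Y)$ has at most $2^{r-|I|}$ leaves.
This gives the bounds on size and time.

Let $S$ be as in the statement. We follow a branch on which $I\subseteq S\subseteq Y$ and
$R\setminus Y\subseteq\Gamma_K(S)$. The chosen edge $e$ is neither inside $S$ nor far from it, so
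$e\setminus S=\{v\}$ for some $v$. The call for this $v$ is made, and it preserves the conditions.
The branch ends with a set $Y\supseteq S$ that contains no edge of $K$. Such a set misses $\Gamma_K(S)$,
so $Y=R\setminus\Gamma_K(S)$.\qed
\end{proof}

\subsection{Covering Independent Sets}
A {\it $(T,p)$-sample} is a random set that contains $T$ and contains every other vertex independently
with probability $p$. Let $D\ge\sqrt s$ and $|T|\le j\le r$. The procedure $\Cover(K,T,D,j)$ puts $p=1/(4D)$,
draws $\lceil 2\ell p^{-(j-|T|)}\rceil$ independent $(T,p)$-samples $R$, and queries all members of each $\Clean(K,R)$.

\begin{lemma}\label{cover}
Let $K\subseteq G$. The procedure $\Cover(K,T,D,j)$ asks $O(D^{j-|T|}\log n)$ queries in one round.
With high probability it covers every independent $S\supseteq T$ with $|S|\le j$ and $|\Gamma_{G\setminus K}(S)|\le D$.
\end{lemma}
\begin{proof}
Fix such an $S$. With probability at least $p^{j-|T|}(1-pD-sp^2)\ge p^{j-|T|}/2$, a sample $R$ contains $S$,
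misses $\Gamma_{G\setminus K}(S)$, and contains no edge far from $S$. In that case $R\setminus\Gamma_K(S)$ is an
independent superset of $S$, and it is queried by Lemma~\ref{clean}. So $S$ stays uncovered with probability
at most $\exp(-\ell)$. There are at most $(n+1)^r$ sets $S$.\qed
\end{proof}

For $D=s$ the condition on $\Gamma_{G\setminus K}(S)$ always holds. In particular,
$\Cover(\emptyset,\emptyset,s,j)$ learns $G_{\le j}$ with $O(s^j\log n)$ queries. The case $j=r$ is the standard one-round algorithm.

\subsection{Detecting Sets of Large Degree}
The third procedure finds sets of large degree without finding their edges. It also discounts the edges
that are being learned in the same round by other queries. Put
$$B=2^{r+5},\qquad \kappa=16B^r,\qquad \lambda=2^{r+1}\kappa .$$

\begin{lemma}\label{detect}
Fix $K\subseteq K'\subseteq G$ and let $F=G\setminus K'$. Let $\theta\ge\sqrt s$ and $j\le r-1$.
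Let ${\cal A}$ be a set of pairs $(T,D)$, called anchors, with $|T|\le j$ and $D\ge\theta$. Suppose that each set
$S$ of size at most $j$ is assigned an anchor $(T,D)$ with
$$T\subseteq S\qquad\mbox{and}\qquad|\Gamma_{K'\setminus K}(S)|\le D.$$
Then there is a one-round procedure that, without knowing $K'$, asks
$$O\Bigg(\sum_{(T,D)\in{\cal A}}\frac{D^{j+1-|T|}}{\theta}\,\log n\Bigg)$$
queries. From the answers and $K'$ it computes a list $\cL$ of sets of size at most $j$ such that, with high probability,
\begin{enumerate}
\item[(a)] every member of $\cL$ is an edge of $F$ or has $\deg_F$ at least $\theta$;
\item[(b)] every $S$ with $|S|\le j$ and $\deg_F(S)\ge\kappa\theta$ contains a member of $\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each anchor $(T,D)$ put $p=1/(8\kappa D)$, draw $M=\lceil\ell p^{-(j+1-|T|)}/\theta\rceil$ independent
$(T,p)$-samples $R$, and query all members of each $\Clean(K,R)$.

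Let $S$ be a set of size $i\le j$ that contains no edge of $K'$. Let $(T,D)$ be its anchor, and put
$Z=\Gamma_{K'\setminus K}(S)$ and $\tau_i=B^i\theta$. A sample $R$ of this anchor is an {\it alarm} for $S$ if
$S\subseteq R$, $R\cap Z=\emptyset$, $R$ contains no edge of $K'$ far from $S$, and $Q_G(R\setminus\Gamma_K(S))=1$.
By Lemma~\ref{clean}, the first three conditions ensure that the last query was asked. So the alarms can be
recognized once $K'$ is known. Condition on $S\subseteq R$, and let $\pi$ be the probability of an alarm.
We estimate $\pi$ in three cases.

{\it Case 1: $S$ is independent and $|\Gamma_F(S)|\le\tau_i$.} In an alarm, $R\setminus\Gamma_K(S)$ contains an edge
and misses $\Gamma_{K'}(S)$. Hence $R$ meets $\Gamma_F(S)$ or contains an edge far from $S$.
Since $sp\le\sqrt s\le\tau_i$, we get $\pi\le p\tau_i+sp^2\le 2p\tau_i$.

{\it Case 2: $S\in F$.} The last condition always holds, so $\pi\ge1-pD-sp^2\ge 1/2\ge 8p\tau_i$.

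{\it Case 3: $\deg_F(S)\ge16\tau_i$.} Take a set $U$ of $u=\lceil16\tau_i\rceil\le\kappa D$ vertices $v\notin S$ with
$S+v\in F$. No edge lies inside another, so $U$ is disjoint from $\Gamma_{K'}(S)$. From each edge of $G$ that is
far from $S$ choose two vertices outside $S$, and let $c_v$ be the number of chosen pairs that contain $v$.
For $v\in U$ consider the event that $R\cap U=\{v\}$, $R\cap Z=\emptyset$, and $R$ contains no chosen pair.
These events are disjoint, and each of them implies an alarm. As $\sum_vc_v\le 2s$,
$$\pi\ge\sum_{v\in U}p\,(1-pu-pD-pc_v-sp^2)\ge pu\Big(1-pu-pD-\frac{2ps}{u}-sp^2\Big).$$
Each subtracted term on the right is at most $1/8$. Thus $\pi\ge pu/2\ge 8p\tau_i$.

Let $\mu=Mp^{i+1-|T|}\tau_i$, and note that $\mu\ge\ell$. The expected number of alarms for $S$ is $Mp^{i-|T|}\pi$.
This is at most $2\mu$ in Case~1 and at least $8\mu$ in Cases~2 and~3. We {\it flag} $S$ if it has at least $4\mu$ alarms.
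By the Chernoff bound and a union bound, with high probability no set in Case~1 is flagged, and all sets in
Cases~2 and~3 are. Let $\cL$ be the family of minimal flagged sets.

A set as in (b) is independent and falls under Case~3, so (b) holds. To prove (a), let $S\in\cL$ and $|S|=i$.
If $S$ is not independent, it contains an edge of $F$. That edge is flagged, so it equals $S$.
If $S$ is independent, then $|\Gamma_F(S)|>\tau_i$ by Case~1. For $i=0$ this says that $\deg_F(S)>\theta$.
For $i\ge 1$, no proper subset of $S$ is flagged, so Case~3 and (\ref{deg}) give
$$\tau_i<\deg_F(S)+2^r\cdot16\tau_{i-1}=\deg_F(S)+\tau_i/2.$$
Hence $\deg_F(S)>\tau_i/2\ge\theta$.\qed
\end{proof}

When $j=r-1$, part (b) and (\ref{deg}) give the following, for every $S$ with $|S|\le r$:
\begin{equation}\label{light}
\mbox{if $S$ contains no member of $\cL$, then }\ |\Gamma_F(S)|\le 2^r\kappa\theta=\lambda\theta/2.
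\end{equation}

We single out two special cases. A {\it $(j,\theta)$-list} is a family of $j$-sets, each with
$\deg_G\ge\theta$, that includes all $j$-sets with $\deg_G\ge\kappa\theta$. By (\ref{deg}) it has at most $rs/\theta$ members.

\begin{lemma}\label{lists}
Let $\sqrt s\le\theta\le s$ and $j\le r-1$. Each of the following can be done in one round, with high probability.
\begin{enumerate}
\item Given $K\subseteq G$, find with $O(\theta^j\log n)$ queries a list $\Detect(K,\theta,j)$ of sets of size at most $j$
that satisfies (a) and (b) for $F=G\setminus K$. For $K=G_{\le j}$ this is a $(j,\theta)$-list.
\item Given nothing, find both $G_{\le j}$ and a $(j,\theta)$-list with $O((s^{j+1}/\theta)\log n)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, apply Lemma~\ref{detect} with $K'=K$ and the single anchor $(\emptyset,\theta)$. For 2, apply it with $K=\emptyset$,
$K'=G_{\le j}$ and the single anchor $(\emptyset,s)$, and learn $K'$ in the same round by $\Cover(\emptyset,\emptyset,s,j)$.

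If $K'=G_{\le j}$, then all edges of $F$ have size greater than $j$. So $\deg_F$ vanishes on sets of size less than $j$ and equals
$\deg_G$ on $j$-sets. Conditions (a) and (b) then say that $\cL$ is a $(j,\theta)$-list.\qed
\end{proof}

\section{The Two-Round Algorithm}
In the first round we learn all edges except those of size $r$, and we locate the places where edges of size $r$
are concentrated. The second round treats these places separately. See Figure~\ref{A2}.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{30em}
{\bf Two-Round}\quad ($d=s^{r/(r+1)}$)\\
1) Find $K=G_{\le r-1}$ and an $(r-1,d)$-list $\cL$ by Lemma~\ref{lists}(2).\\
2) Run $\Cover(K,\emptyset,\lambda d,r)$, and $\Cover(\emptyset,T,s,r)$ for all $T\in\cL$.
\end{minipage}}}
\end{center}
\caption{Learning in two rounds.}\label{A2}
\end{figure}

\begin{theorem}\label{T2}
For fixed $r\ge2$, the class $\cG_{s,r}$ can be learned by a randomized two-round algorithm with
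$O(s^{r^2/(r+1)}\log n)$ queries.
\end{theorem}
\begin{proof}
Let $S$ be independent with $|S|\le r$. If $S$ contains some $T\in\cL$, the call for $T$ covers it.
Otherwise all $(r-1)$-subsets of $S$ have degree less than $\kappa d$. All edges of $G\setminus K$ have size $r$, so
$|\Gamma_{G\setminus K}(S)|\le r\kappa d\le\lambda d$, and the first call of step~2 covers $S$.

Up to a factor $O(\log n)$, step~1 costs $s^r/d$ queries and step~2 costs $d^r+(s/d)s$.
We have $s^2/d\le s^r/d=d^r=s^{r^2/(r+1)}$.\qed
\end{proof}

\section{The Three-Round Algorithm}
With three rounds it is enough to start with the edges of size at most $\lceil r/2\rceil$.
For $d\ge\sqrt s$, let $\Lambda(d)$ be the set of numbers $2^i\sqrt s$, $i=0,1,2,\ldots$, that do not exceed $d$.
The algorithm is in Figure~\ref{A3}.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{30em}
{\bf Three-Round}\quad ($a=\lceil r/2\rceil$, $d=s^{1/2+1/r}$, $d^*=\max\Lambda(d)$)\\
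1) Learn $K=G_{\le a}$ by $\Cover(\emptyset,\emptyset,s,a)$.\\
2) For all $\theta\in\Lambda(d)$, let $\cL_\theta\gets\Detect(K,\theta,r-1)$.\\
3) Run in parallel\\
\hspace*{1.5em}3.1) $\Cover(K,\emptyset,\lambda\sqrt s,r)$;\\
\hspace*{1.5em}3.2) $\Cover(K,T,\lambda\theta,r)$ for all $\theta\in\Lambda(d)$, $\theta<d^*$, and $T\in\cL_\theta$;\\
\hspace*{1.5em}3.3) $\Cover(K,T,s,r)$ for all $T\in\cL_{d^*}$.
\end{minipage}}}
\end{center}
\caption{Learning in three rounds.}\label{A3}
\end{figure}

\begin{theorem}\label{T3}
For fixed $r\ge2$, the class $\cG_{s,r}$ can be learned by a randomized three-round algorithm with
$$O\left(\big(s^{\lceil r/2\rceil}+s^{(r+1)/2-1/r}\big)\log n\right)=O\big(s^{\alpha(r,3)}\log n\big)$$
queries.
\end{theorem}
\begin{proof}
Let $F=G\setminus K$, and let $S$ be independent with $|S|\le r$. If $S$ contains no member of any list, then
(\ref{light}) for $\theta=\sqrt s$ shows that step~3.1 covers $S$. Otherwise take the largest $\theta$ such that $S$ contains
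some $T\in\cL_\theta$. If $\theta=d^*$, step~3.3 covers $S$. If $\theta<d^*$, then (\ref{light}) for $2\theta$ gives
$|\Gamma_F(S)|\le\lambda\theta$, and step~3.2 covers~$S$.

We count the queries up to a factor $O(\log n)$. Step~1 costs $s^a$, step~2 costs
$\sum_\theta\theta^{r-1}=O(d^{r-1})$, and step~3.1 costs $s^{r/2}$.

The edges of $F$ have size at least $a+1$. So, by (a), a set $T\in\cL_\theta$ is of one of two kinds.
Either it is an edge and $|T|\ge a+1$, or $\deg_F(T)\ge\theta$ and $|T|\ge a$. In both cases $|T|\le r-1$.
The cost of step~3.2 for a given $T$ is therefore a geometric sum, of order $\theta^{r-|T|}$ for the largest $\theta$ involved.
Since $\theta\le s$, this is at most $s^{r-a-1}$ for the first kind and at most $\deg_F(T)\,s^{r-a-1}$ for the second.
By (\ref{deg}), step~3.2 costs $O(s^{r-a})$ in total.

The list $\cL_{d^*}$ has at most $s$ members of the first kind and at most $rs/d^*\le 2rs/d$ of the second.
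So step~3.3 costs $O(s\cdot s^{r-a-1}+(s/d)s^{r-a})$. Finally $r-a\le r/2$, and
$s^{r/2+1}/d=d^{r-1}=s^{(r+1)/2-1/r}$.\qed
\end{proof}

\section{The Four-Round Algorithm}
Let $a=\lfloor r/2\rfloor$. We cannot afford a full search above every $a$-set of large degree.
Instead we learn the edges that make these degrees large, and in the same round we look for larger sets of large degree.
This is where we need the general form of Lemma~\ref{detect}.

The algorithm is in Figure~\ref{A4}. For even $r$, step~1 takes two rounds and step~3 is skipped.
For odd $r$, each step takes one round.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{31em}
{\bf Four-Round}\quad ($a=\lfloor r/2\rfloor$)\\
1) Find $K=G_{\le a}$ and an $(a,\theta)$-list $\cL_\theta$ for every $\theta\in\Lambda(s)$:\\
\hspace*{1.5em}for odd $r$, by Lemma~\ref{lists}(2);\\
\hspace*{1.5em}for even $r$, by $\Cover(\emptyset,\emptyset,s,a)$ followed by $\Detect(K,\theta,a)$.\\
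\hspace*{1.5em}Let $\cT=\bigcup_\theta\cL_\theta$, and $\theta_T=\max\{\theta\ |\ T\in\cL_\theta\}$ for $T\in\cT$.\\
2) Run in parallel\\
\hspace*{1.5em}2.1) $\Cover(\emptyset,T,s,a+1)$ for all $T\in\cT$, to learn\\
\hspace*{3.5em}$K'=K\cup\{T+v\in G\ |\ T\in\cT,\ v\notin T\}$;\\
\hspace*{1.5em}2.2) Lemma~\ref{detect} with $K$, $K'$, $\theta=\kappa\sqrt s$, $j=r-1$ and the anchors\\
\hspace*{3.5em}$(\emptyset,\lambda\sqrt s)$ and $(T,\lambda\theta_T)$, $T\in\cT$. Let $\cL$ be the resulting list.\\
3) If $r$ is odd, query each member of $\cL$ and discard those answered $1$.\\
4) Run $\Cover(K',\emptyset,\lambda\kappa\sqrt s,r)$, and $\Cover(\emptyset,T,s,r)$ for all $T\in\cL$.
\end{minipage}}}
\end{center}
\caption{Learning in four rounds.}\label{A4}
\end{figure}

\begin{theorem}\label{T4}
For fixed $r\ge2$, the class $\cG_{s,r}$ can be learned by a randomized four-round algorithm with $O(s^{r/2}\log n)$ queries.
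\end{theorem}
\begin{proof}
Theorem~\ref{T3} handles $r=2$, so let $r\ge3$. We again count queries up to a factor $O(\log n)$.

{\it Step 1.} The cost is $\sum_\theta s^{a+1}/\theta=O(s^{a+1/2})$ for odd $r$, and $s^a+\sum_\theta\theta^a=O(s^a)$ for even $r$.
Both are $O(s^{r/2})$. Every $a$-set $T$ satisfies
\begin{equation}\label{est}
\theta_T\le\deg_G(T)\le2\kappa\theta_T\ \mbox{ if }T\in\cT,\qquad\quad\deg_G(T)<\kappa\sqrt s\ \mbox{ if }T\notin\cT.
\end{equation}
The bound $2\kappa\theta_T$ holds because either $2\theta_T>s$ or $T\notin\cL_{2\theta_T}$.
By (\ref{deg}), $\sum_{T\in\cT}\theta_T\le rs$ and $|\cT|\le r\sqrt s$.

{\it Step 2.1.} For $T\in\cT$ and $v\notin T$, the set $T+v$ is an edge exactly when it stays uncovered and contains no edge of $K$.
So $K'$ is learned, at cost $|\cT|s=O(s^{3/2})$.

{\it Step 2.2.} If $S$ contains members of $\cT$, assign to it the anchor of one with the largest $\theta_T$.
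Otherwise assign $(\emptyset,\lambda\sqrt s)$. The edges of $K'\setminus K$ have size $a+1$, so $|\Gamma_{K'\setminus K}(S)|$ is at most
the sum of the degrees of the $a$-subsets of $S$. By (\ref{est}), this is at most $\lambda\theta_T$ in the first case and at most
$\lambda\sqrt s$ in the second. Hence Lemma~\ref{detect} applies. Its cost is of order
$$s^{(r-1)/2}+\frac{1}{\sqrt s}\sum_{T\in\cT}\theta_T^{\,r-a}\le s^{(r-1)/2}+rs^{r-a-1/2}=O(s^{r/2}).$$

Let $F=G\setminus K'$. We claim that all members of $\cL$ have size at least $a+1$. This is true for edges of $F$.
Sets of size less than $a$ have $\deg_F=0$, and so do the members of $\cT$, by the definition of $K'$.
The other $a$-sets have $\deg_F<\kappa\sqrt s$ by (\ref{est}). The claim now follows from (a).
Also by (a), $\cL$ consists of at most $s$ edges and at most $r\sqrt s$ independent sets.

{\it Steps 3 and 4.} Step~3 costs $O(s)$ and discards exactly the edges in $\cL$.
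In step~4 the first call costs $s^{r/2}$ and every other call costs at most $s^{r-a-1}$.
For even $r$ these calls total $O(s\cdot s^{a-1})$, and for odd $r$ they total $O(\sqrt s\cdot s^{a})$. Both are $O(s^{r/2})$.

Let $S$ be independent with $|S|\le r$. If $S$ contains a member $T$ of the list found in step~2.2, then $T$ is independent.
So $T$ is not discarded, and its call covers $S$. Otherwise $|\Gamma_F(S)|\le\lambda\kappa\sqrt s$ by (\ref{light}), and the first call
of step~4 covers~$S$.\qed
\end{proof}

For large $n$, one more round makes the dependence on $n$ additive. The argument is the one used for graphs in~\cite{AB19}.

\begin{corollary}\label{large}
For fixed $r\ge 2$ and every $k\ge1$, the class $\cG_{s,r}$ can be learned by a randomized $(k+1)$-round algorithm with
$O(s^{\alpha(r,k)}\log s+s\log n)$ queries.
\end{corollary}
\begin{proof}
Let $X$ be the union of the edges. A random $h:[n]\to[10(rs)^2]$ is injective on $X$ with probability at least $0.95$.
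In that case $R\mapsto Q_G(h^{-1}(R))$ answers queries to the copy $h(G)$ of $G$, and we learn this copy in $k$ rounds.
For each $i\in h(X)$ take an edge $e\ni i$ of $h(G)$. For $Y\subseteq h^{-1}(i)$, the query $h^{-1}(e-i)\cup Y$ tells whether $Y$
contains the unique vertex of $X\cap h^{-1}(i)$. So $\lceil\log_2n\rceil$ parallel queries identify that vertex.\qed
\end{proof}

\section{The Lower Bounds}
The lower bounds use chains of random hypergraphs, in which each round is likely to eliminate only the first remaining member.
Targets that are revealed one layer per round appear in~\cite{BHW22}, and hidden stars are used for graphs in~\cite{AB19}.
We say that $R$ {\it separates} several hypergraphs if they do not all give the same answer to $R$.

\begin{lemma}\label{chain}
Let $H_1,\ldots,H_{k+1}$ be jointly distributed random members of $\cG_{s,r}$ such that $H_k\ne H_{k+1}$ always.
Suppose that for each $i\le k$, every set $R$ that is a function of $H_{i-1}$ (every fixed set, if $i=1$) separates
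$H_i,\ldots,H_{k+1}$ with probability at most $\varepsilon$. Then every randomized $k$-round algorithm for $\cG_{s,r}$
needs at least $1/(2k\varepsilon)$ queries.
\end{lemma}
\begin{proof}
Take an algorithm with $q$ queries and run it on all the $H_i$ with the same random coins.
Let $E_i$ be the event that the runs on $H_i,\ldots,H_{k+1}$ have the same queries and answers in the first $i$ rounds.
The event $E_0$ always holds.

Fix the coins. If $E_{i-1}$ holds, the runs on $H_i,\ldots,H_{k+1}$ ask in round $i$ the same queries as the run on $H_{i-1}$
(fixed queries, if $i=1$). The queries of that run are functions of $H_{i-1}$, and $E_i$ holds unless one of them separates
$H_i,\ldots,H_{k+1}$. Thus $\Pr[E_{i-1}\setminus E_i]\le q\varepsilon$. Summing over $i$ and averaging over the coins gives
$\Pr[E_k]\ge1-kq\varepsilon$.

On $E_k$ the runs on $H_k$ and $H_{k+1}$ have the same output, so one of them errs. Therefore $\Pr[E_k]\le1/4+1/4$.\qed
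\end{proof}

In each construction we name some pairwise disjoint sets and one further vertex $v$, at most $rs$ vertices in all.
We place the named vertices in $[n]$ by a uniformly random injection. Let $A$ and $Z$ be disjoint sets of named vertices, and let $R$
be determined by the positions of named vertices outside $A\cup Z$. Given these positions,
\begin{equation}\label{split}
\Pr[A\subseteq R\mbox{ and }R\cap Z=\emptyset]\le\binom{|A|+|Z|}{|A|}^{-1}.
\end{equation}
Indeed, if we also condition on the set occupied by $A\cup Z$, then all ways of splitting it are equally likely, and at most one
of them agrees with $R$. For constant $|A|$ the bound is $O(|Z|^{-|A|})$.

For disjoint $T$ and $P$, let $T*P=\{T+x\ |\ x\in P\}$ be the sunflower with kernel $T$ and petals $P$.
In particular $\emptyset*Z$ consists of edges of size one. Their role is to spoil every first-round query that is not very sparse.

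\subsection{One and Two Rounds}
\begin{theorem}\label{LB2}
Every randomized one-round algorithm for $\cG_{s,r}$ needs at least $\frac12\binom{s+r-1}{r}$ queries.
Every randomized two-round algorithm needs $\Omega(s^{r^2/(r+1)})$ queries for fixed $r$, and at least
$(s/(3r))^r/(2s)$ queries for all $2\le r\le s$.
\end{theorem}
\begin{proof}
For one round, take $|T|=r-1$, $|P|=s-1$, $H_1=T*P$ and $H_2=T*(P+v)$. A set that separates them contains $T+v$ and misses $P$.
Apply (\ref{split}) and Lemma~\ref{chain}.

For two rounds, let $z=\lfloor s/2\rfloor$ and $1\le d\le z$. Take $|Z|=z$, $|T|=r-1$, $|P|=d-1$ and
$$H_1=\emptyset*Z,\qquad H_2=H_1\cup(T*P),\qquad H_3=H_2\cup\{T+v\}.$$
A set that separates $H_1,H_2,H_3$ misses $Z$ and contains one of the $d$ edges of size $r$.
A set that separates $H_2,H_3$ contains $T+v$ and misses $P$, while $H_1$ depends only on $Z$.
By (\ref{split}), Lemma~\ref{chain} applies with
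$$\varepsilon=\max\left\{d\binom{z+r}{r}^{-1},\ \binom{d-1+r}{r}^{-1}\right\}.$$
For fixed $r$, the choice $d=\lceil z^{r/(r+1)}\rceil$ gives $\varepsilon=O(s^{-r^2/(r+1)})$.
In general, the choice $d=z$ gives $\varepsilon\le z(z/r)^{-r}$, and $s/3\le z\le s/2$.\qed
\end{proof}

\subsection{Three Rounds}
In both constructions below, the learner enters the third round with many candidate kernels. It does not know which of them carries a
hidden sunflower, and a query can explore only one candidate.

\begin{theorem}\label{LB3}
For fixed $r\ge3$, every randomized three-round algorithm for $\cG_{s,r}$ needs $\Omega(s^{(r+1)/2})$ queries if $r$ is odd, and
$\Omega(s^{(r+1)/2-1/r})$ queries if $r$ is even.
\end{theorem}
\begin{proof}
We may assume that $s$ is large. Let $a=\lceil r/2\rceil\ge2$ and $z=\lfloor s/4\rfloor$.

{\bf Odd $r=2a-1$.} Name sets $T_1,\ldots,T_z$ of size $a$, sets $Z,P,P'$ of size $z$, and a set $W$ of size $a-2$.
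Choose $t\in[z]$ uniformly, independently of the placement. Let
\begin{eqnarray*}
H_1&=&(\emptyset*Z)\cup\{T_i\ |\ i\ne t\},\\
H_2&=&H_1\cup\{T_t\},\\
H_3&=&H_1\cup(T_t*P')\cup((T_t\cup W)*P),\\
H_4&=&H_3\cup\{(T_t\cup W)+v\}.
\end{eqnarray*}
Each of these has at most $4z$ edges, of size at most $2a-1$, with no edge inside another.
We check the three conditions of Lemma~\ref{chain}.
\begin{enumerate}
\item All four hypergraphs contain $H_1$, and all their other edges contain $T_t$. So a set that separates them contains $T_t$ and misses $Z$.
For a fixed set this has probability $O(s^{-a})$.
\item A set that separates $H_2,H_3,H_4$ contains $T_t$. It also misses $P'$, since otherwise all three answers are $1$.
Given $t$, the hypergraph $H_1$ does not involve $T_t$ or $P'$. So for a function of $H_1$ the probability is $O(s^{-a})$.
\item Condition on the positions of $Z,T_1,\ldots,T_z$. This fixes $H_2$ and hence $R$, and it leaves $t$ uniform and independent of the
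other positions. If $R$ separates $H_3,H_4$, then it contains $(T_t\cup W)+v$ and no edge of $H_3$. So $T_t$ is the only $T_i$ inside $R$,
which has probability at most $1/z$. Moreover $R$ contains the $a-1$ vertices of $W+v$ and misses $P$, which independently has
probability $O(s^{-(a-1)})$.
\end{enumerate}
Thus we can take $\varepsilon=O(s^{-a})=O(s^{-(r+1)/2})$.

{\bf Even $r=2a$.} Let $d=\lceil s^{1/2+1/r}\rceil$, $m=\lfloor s/(4d)\rfloor$ and $\beta=(r+1)/2-1/r$.
Each of $s^{a+1}/d$, $d^{r-1}$ and $ms^a$ is $\Theta(s^\beta)$.
Name sets $T_1,\ldots,T_m$ of size $a$, sets $P_1,\ldots,P_m$ of size $d$, sets $Z,P$ of size $z$, and a set $W$ of size $a-1$.
Choose $t\in[m]$ uniformly, independently of the placement. Let
\begin{eqnarray*}
H_2&=&(\emptyset*Z)\cup\bigcup_{i=1}^m(T_i*P_i)\cup\{T_i\cup T_j\ |\ i<j\},\\
H_3&=&H_2\cup((T_t\cup W)*P),\\
H_4&=&H_3\cup\{(T_t\cup W)+v\},
\end{eqnarray*}
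and let $H_1$ consist of the edges of $H_2$ that do not contain $T_t$. Then $H_1\subset H_2\subset H_3\subset H_4$.
The hypergraph $H_4$ has $2z+md+\binom m2+1\le 3s/4+s/32+1\le s$ edges, of size at most $r$, with no edge inside another.
\begin{enumerate}
\item A set that separates the four hypergraphs misses $Z$ and contains an edge of $H_4\setminus H_1$. There are $d$ such edges of size $a+1$,
and the remaining ones, at most $s$ in number, have size $r$. For a fixed set the probability is $O(ds^{-a-1}+s^{1-r})=O(s^{-\beta})$.
\item A set that separates $H_2,H_3,H_4$ contains the $r-1$ vertices of $T_t\cup W$ and no edge of $H_2$. Hence it misses $P_t$.
Given $t$, the hypergraph $H_1$ does not involve $T_t$, $W$ or $P_t$. So for a function of $H_1$ the probability is
$O(d^{-(r-1)})=O(s^{-\beta})$.
\item Condition on the positions of $Z$ and of all $T_i$ and $P_i$. This fixes $H_2$ and $R$, and it leaves $t$ uniform and independent of the
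other positions. If $R$ separates $H_3,H_4$, then $T_t$ is the only $T_i$ inside $R$, because each $T_t\cup T_i$ with $i\ne t$ is an edge of $H_3$.
Moreover $R$ contains the $a$ vertices of $W+v$ and misses $P$. The probability is $O(m^{-1}s^{-a})=O(s^{-\beta})$.
\end{enumerate}
Thus we can take $\varepsilon=O(s^{-\beta})$.\qed
\end{proof}

\subsection{Any Number of Rounds}
The remaining lower bound is due to Angluin and Chen. We include their short argument, in the form that we need.

\begin{lemma}[\cite{AC06,AC08}]\label{AC}
Every randomized adaptive algorithm for $\cG_{s,r}$ needs at least $\frac12\lfloor\sqrt{s/r}\rfloor^r$ queries.
\end{lemma}
\begin{proof}
Let $H$ be the graph formed by $r$ disjoint cliques on $b=\lfloor\sqrt{s/r}\rfloor$ vertices each. Let $e$ consist of one random vertex
from each clique. Then $H$ and $H\cup\{e\}$ are in $\cG_{s,r}$. A query that $H$ answers with $0$ contains at most one of the $b^r$ choices of $e$.
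So, with $q$ queries and the same coins, the runs on the two targets differ with probability at most $q/b^r$.
This probability must be at least $1/2$.\qed
\end{proof}

This completes the trade-off.

\begin{theorem}\label{main}
Fix $r\ge2$, and let $\alpha(r,k)$ be as in (\ref{alpha}). For every $k\ge 1$ and $n\ge rs$, the number of queries needed by a randomized
$k$-round algorithm to learn $\cG_{s,r}$ is
$$\Omega\big(s^{\alpha(r,k)}\big)\qquad\mbox{and}\qquad O\big(s^{\alpha(r,k)}\log n\big).$$
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{cover} and Theorems~\ref{T2}, \ref{T3} and~\ref{T4}. The lower bounds are Theorems~\ref{LB2} and~\ref{LB3}
and Lemma~\ref{AC}. The last of these also handles $r=2$, $k=3$, since $\alpha(2,3)=1$.\qed
\end{proof}

\section{The Deterministic Algorithm}
From now on $r\le s$ is arbitrary and all constants are absolute. We first construct explicit substitutes for the random samples.
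For $c=1$ the family below is a cover-free family.

\begin{lemma}\label{fam}
Let $1\le t\le s\le n$ and $c\in\{1,2\}$. There is a family $\cR_{t,c}$ of subsets of $[n]$, whose size and construction time are
$2^{O(t)}(s/t)^{t/c}poly(n)$, with the following property. For every $S$ with $|S|\le t$ and any at most $s$ sets $X_i$ of size $c$
disjoint from $S$, some member of $\cR_{t,c}$ contains $S$ and contains none of the $X_i$.
\end{lemma}
\begin{proof}
Let $w$ be the power of two with $t(s/t)^{1/c}\le w<2t(s/t)^{1/c}$, so that $t\le w\le 2s$. Take a $4$-wise independent family of $poly(n)$
functions $g:[n]\to[w]$, obtained from polynomials of degree at most three over a field of characteristic two.
Let $\cR_{t,c}$ consist of all sets $g^{-1}(J)\cap U$, where $J\subseteq[w]$, $|J|\le t$, and $U$ is in the $(n,2t)$-universal family of
Lemma~\ref{univ}. There are at most $(3w/t)^t$ sets $J$, which gives the size.

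For a random $g$ we have $\Pr[g(X_i)\subseteq g(S)]\le(t/w)^c\le t/s$. So for some $g$, and $J=g(S)$, the set $g^{-1}(J)$ contains at most $t$
of the $X_i$. Some $U$ contains $S$ and misses a vertex of each of these.\qed
\end{proof}

To {\it inspect} a set $Y$ is to query $Y$ and all sets $Y-x$ with $x\in Y$. If $Q_G(Y)=1$, this reveals the {\it core}
$\{x\in Y\ |\ Q_G(Y-x)=0\}$, which is the intersection of all edges inside $Y$. Every core is a subset of an edge, and if $Y$ contains only one
edge, then the core is that edge. Cores are what the decoder of~\cite{ABM15}, following Macula et al.~\cite{MP04,MRY04}, computes.
That decoder discards the cores that are not edges. In Figure~\ref{AD} they tell the third round where to search.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{31em}
{\bf Deterministic}\quad ($a=\lceil r/2\rceil$, ${\cal U}$ an $(n,2r)$-universal family)\\
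1) Inspect every $Y\in\cR_{a,1}$.\\
\hspace*{1.2em}$K\gets$ the cores found that have size at most $a$ and are not covered.\\
2) Inspect $Y\cap U$ for all $R\in\cR_{r,2}$, $Y\in\Clean(K,R)$ and $U\in{\cal U}$.\\
\hspace*{1.2em}$\cL\gets$ all $a$-subsets of the cores found.\\
3) Inspect $T\cup Y$ for all $T\in\cL$ and $Y\in\cR_{a,1}$.\\
Output the maximal sets among all cores found.
\end{minipage}}}
\end{center}
\caption{Deterministic learning in three rounds.}\label{AD}
\end{figure}

\begin{lemma}\label{small}
The algorithm in Figure~\ref{AD} learns $\cG_{s,r}$ in three rounds. Its query complexity and running time are $2^{O(r)}(s/r)^{r/2}poly(n)$.
\end{lemma}
\begin{proof}
We show that
\begin{enumerate}
\item $K=G_{\le a}$;
\item every edge of $G\setminus K$ contains a member of $\cL$;
\item every edge of $G\setminus K$ is a core found in step~3.
\end{enumerate}
Since every core lies in an edge, the output is then $G$.

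For 1, let $e\in G_{\le a}$, and choose from every other edge a vertex outside $e$. Some $Y\in\cR_{a,1}$ contains $e$ and misses these vertices.
Its core is $e$, and an edge is never covered, so $e\in K$. Conversely, a core $S$ that is not an edge is independent. If $|S|\le a$, some
$Y\in\cR_{a,1}$ contains $S$ and misses a vertex of every edge, so $S$ is covered.

For 2, let $e\in G\setminus K$. Choose two vertices outside $e$ from every edge that is far from $e$. By Lemma~\ref{fam}, some $R\in\cR_{r,2}$
contains $e$ and no edge far from $e$. By Lemma~\ref{clean}, $Y=R\setminus\Gamma_K(e)$ belongs to $\Clean(K,R)$. The set $Y$ contains $e$ and no
edge of $K$. So every edge $e'\subseteq Y$ has at least $a+1$ vertices, at most one of them outside $e$, and therefore $|e'\cap e|\ge a$.
Choose such an $e'$ with $|e'\cap e|$ as small as possible. Some $U\in{\cal U}$ contains $e'$ and misses $e\setminus e'$.
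Every edge $e''\subseteq Y\cap U$ satisfies $e''\cap e\subseteq e'\cap e$, with equality by the choice of $e'$.
Hence the core of $Y\cap U$ contains $e'\cap e$, and every $a$-subset of $e'\cap e$ is in $\cL$.

For 3, take $T\in\cL$ with $T\subseteq e$. Since $|e\setminus T|\le r-a\le a$, some $Y\in\cR_{a,1}$ contains $e\setminus T$ and misses a vertex of
$e'\setminus e$ for every edge $e'\ne e$. Then $e$ is the only edge in $T\cup Y$.

The members of $\cL$ are subsets of edges, so $|\cL|\le2^rs$. The same bound holds for the number of distinct cores.
The complexity now follows from Lemmas~\ref{univ}, \ref{clean} and~\ref{fam} and the inequality $(s/a)^a\le(2s/r)^{(r+1)/2}$.\qed
\end{proof}

It remains to reduce the dependence on $n$. We use the reduction of~\cite{ABM15}. It is stated there for one round, but it only runs copies of
the given algorithm in parallel, so it preserves any number of rounds.

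\begin{theorem}\label{TD}
For all $2\le r\le s$, there is a deterministic three-round algorithm that learns $\cG_{s,r}$ with
$$2^{O(r)}s^{O(1)}\left(\frac sr\right)^{r/2}\log n$$
queries, in time $2^{O(r)}s^{O(1)}(s/r)^{r/2}\,n\log n$.
\end{theorem}
\begin{proof}
Let $d=rs+1$ and $m=2d^2$. If $n\le m$, use Lemma~\ref{small} directly. Otherwise take the $(n,m,d)$-perfect hash family of Lemma~\ref{phf}.
For each member $h$, let $G_h$ be the hypergraph on $[m]$ formed by the minimal sets among $h(e)$, $e\in G$. It has at most $s$ edges, of size at
most $r$, and $Q_{G_h}(R)=Q_G(h^{-1}(R))$. We learn all the $G_h$ in parallel by Lemma~\ref{small}. As $m=s^{O(1)}$, this stays within the stated bounds.

Let $X$ and $X_h$ be the unions of the edges of $G$ and of $G_h$. Then $|X_h|\le|X|$, with equality exactly when $h$ is injective on $X$.
Some member is injective on $X$, so we recognize these members as the ones that maximize $|X_h|$. For each $x\notin X$, one of them is
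injective on $X+x$, and then $h(x)\notin X_h$. Therefore $X$ is the intersection of their sets $h^{-1}(X_h)$.
Any one of them, restricted to $X$, is an isomorphism from $G$ to $G_h$, and this gives~$G$.\qed
\end{proof}

\begin{corollary}
Let $r=\omega(1)$ and $r=o(s)$. A deterministic three-round algorithm learns $\cG_{s,r}$ with $N(s,r)^{1/2+o(1)}\log n$ queries, in time
$N(s,r)^{1/2+o(1)}\,n\log n$. Every randomized adaptive algorithm needs $N(s,r)^{1/2-o(1)}$ queries, and every randomized two-round algorithm
needs $N(s,r)^{1-o(1)}$ queries.
\end{corollary}
\begin{proof}
We have $(s/r)^r\le\binom{s+r}r\le(6s/r)^r$. Under the assumptions, both $r$ and $\log s$ are $o(r\log(s/r))$.
So $N(s,r)=(s/r)^{(1+o(1))r}$ and $2^{O(r)}s^{O(1)}=N(s,r)^{o(1)}$. Apply Theorem~\ref{TD}, Lemma~\ref{AC} and Theorem~\ref{LB2}.\qed
\end{proof}

\end{document}
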